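# The Price of Benevolent Lies in Group Argument Evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents who evaluate the same argumentation framework may lie to obtain a collective labeling closer to their own. Under the skeptical operator such lies are benevolent, in that they also help the honest agents. However, its outcome can be arbitrarily far from Pareto optimal among complete labelings. We ask how much of this loss is necessary when preferences are distance based and profiles are sets of labelings.

For every framework with $N$ complete labelings and each of four standard distances, we construct an operator that is Pareto optimal up to a factor $4\log_2(N+1)$ and under which every profitable lie, by an individual or a group, benefits everybody. We then prove two worst-case lower bounds. Excluding malicious lies by individuals forces a factor $\Omega((\log N)^{1/3})$, already for two agents. Excluding malicious lies by groups forces a factor $\Omega(\log N/\log\log N)$ when there are at least $N$ agents, which matches the construction up to $O(\log\log N)$.

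## 1 Introduction

An abstract argumentation framework [9] often admits several reasonable positions, called complete labelings, and a group may need to settle on one. Caminada and Pigozzi [4] proposed three operators for this task: the skeptical, the credulous and the super credulous operator. Their incentives were studied by Caminada, Pigozzi and Podlaszewski [5] and, for eight classes of preferences, by Awad et al. [1].

The skeptical operator does best in this analysis. It can be manipulated, but only by benevolent lies. It is also Pareto optimal, although only among the admissible labelings that are no more committed than any individual's labeling. The following example shows how much that restriction can hide.

**Example 1 (A Cracked Bridge).** Two engineers inspect a bridge. One argument says that it has been weakened by corrosion ($A$), and another says that the cause is fatigue ($B$). These defeat each other. Each also defeats $m\ge1$ arguments that assume the bridge is sound. The first engineer accepts $A$, the second accepts $B$, and both reject the other $m$ arguments.

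All three operators leave everything undecided. Each engineer then disagrees with the outcome on $m+2$ arguments, although she disagrees with her colleague on only two.

This raises two questions:

1. Can an operator keep all lies benevolent and remain close to Pareto optimal among *all* complete labelings?
2. How much inefficiency does the absence of harmful lies force on *every* operator?

We make three contributions. They concern distance based preferences and, as in [1], operators that see the set of submitted labelings. Let $N$ be the number of complete labelings.

First, we introduce the *record operator*. Its lies benefit every agent, even when told by groups, and it is Pareto optimal up to a factor $4\log_2(N+1)$. By Example 1, no bound in terms of $N$ holds for the three earlier operators under Hamming distance. The record operator gives up their compatibility with individual labelings, and we show that this cannot be avoided.

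Second, no constant factor is possible. We construct frameworks on which every operator without malicious lies fails as follows: two agents agree on almost all arguments, and the outcome contradicts them on nearly half. This gives a lower bound of $\Omega((\log N)^{1/3})$. For every even number of agents, the factor remains unbounded if the operator may count votes.

Third, if malicious lies by groups are also excluded and there are at least $N$ agents, the lower bound rises to $\Omega(\log N/\log\log N)$. The record operator is therefore nearly optimal in this setting. None of the lower bounds assumes compatibility, independence, monotonicity or unanimity.

All proofs are in the Appendix.

## 2 Preliminaries

### 2.1 Abstract Argumentation Frameworks

A *framework* is a finite set of arguments with a binary defeat relation. A *labeling* assigns $\mathtt{in}$, $\mathtt{out}$ or $\mathtt{undec}$ to each argument. Arguments labeled $\mathtt{in}$ or $\mathtt{out}$ are *decided*, and $\bot$ denotes the labeling that decides nothing.

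**Definition 1 (Admissible and complete labelings).** A labeling is *admissible* if every $\mathtt{in}$ argument has only $\mathtt{out}$ defeaters and every $\mathtt{out}$ argument has an $\mathtt{in}$ defeater. It is *complete* if the converses of both implications also hold.

We write $X\sqsubseteq Y$ if $Y$ agrees with $X$ on every argument that $X$ decides. Two labelings are *compatible* if no argument is $\mathtt{in}$ in one and $\mathtt{out}$ in the other.

### 2.2 Aggregation Operators

There are $n\ge2$ agents, and agent $i$ holds a complete labeling $L_i$. Following [1, 4], the *profile* is the set $P=\{L_1,\dots,L_n\}$.

**Definition 2 (Operator).** An *operator* $Op$ for a framework maps each profile to an admissible labeling. It is *compatible* if $Op(P)$ is always compatible with every member of $P$. A *counting operator* receives the multiset of submitted labelings instead of the set.

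Counting operators are exactly the anonymous rules. The *skeptical operator* returns the $\sqsubseteq$-greatest admissible labeling that lies below every member of $P$ [4].

### 2.3 Distance Measures

The *Hamming distance* counts the arguments on which two labelings differ. The *IUO Hamming distance* counts each $\mathtt{in}/\mathtt{out}$ disagreement twice and each other disagreement once.

Two arguments belong to the same *issue* [2] if their labels are equal in all complete labelings, or opposite in all complete labelings. Here $\mathtt{undec}$ is its own opposite. The *Issue-wise* and *IUO Issue-wise distances* are computed like the previous two, using one fixed representative of each issue. On complete labelings the choice of representatives does not matter, and all four distances are metrics.

### 2.4 Preferences

Throughout, $d$ is any one of these four distances. Agent $i$ strictly prefers $X$ to $Y$ if $d(L_i,X)<d(L_i,Y)$. Other preferences are considered only in Section 4.4.

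## 3 Pareto Optimality

We measure inefficiency by how much closer the outcome could be brought to all agents at once.

**Definition 3 ($\alpha$-Pareto optimality).** An operator is *$\alpha$-Pareto optimal* if there are no profile $P$ and complete labeling $L$ such that
$$\alpha\cdot d(L_i,L)<d(L_i,Op(P))\qquad\text{for every agent } i.$$

For $\alpha=1$ this is weak Pareto optimality among complete labelings. Any $\alpha$-approximation of the minimum total distance, or of the minimum largest distance, is $\alpha$-Pareto optimal. Our lower bounds therefore apply to both objectives.

### 3.1 Compatible Operators

The loss in Example 1 is shared by all compatible operators.

**Observation 1.** For every $N\ge3$ there is a framework with $N$ complete labelings on which no compatible operator is $\alpha$-Pareto optimal for any $\alpha<2^{N-5}$. For the two Hamming distances, the required factor is unbounded already for $N=3$.

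### 3.2 The Record Operator

Fix an order of the complete labelings, and imagine reading them out to the agents in that order.

**Definition 4 (Record operator).** A complete labeling $Z$ is a *record* for $L$ if $d(L,Z)<d(L,Z')$ for every $Z'$ that precedes $Z$. The *record operator* returns the last labeling $ro(P)$ that is a record for every member of $P$.

The first labeling is a record for everybody, so the outcome exists. In Example 1, with Hamming distance and the order $\bot,L_1,L_2$, the outcome is $L_1$.

**Theorem 1.** For every framework with $N$ complete labelings and each distance $d$, there is an order such that, for every profile $P$ and every complete labeling $L$,
$$\max_i d(L_i,ro(P))\le 4\log_2(N+1)\cdot\max_i d(L_i,L).$$
In particular, the record operator with this order is $4\log_2(N+1)$-Pareto optimal for any number of agents.

## 4 Strategy Proofness

We extend the notions of [1, 5] from individuals to groups.

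**Definition 5 (Lies).** In a *group lie*, a nonempty proper subset of the agents submit other complete labelings, and each of them strictly prefers the new outcome to the truthful one. The lie is *individual* if the group has one member. It is *malicious* if some agent becomes strictly worse off. It is *benevolent* if nobody becomes worse off and some agent outside the group becomes strictly better off.

Our positive results establish benevolence. Our negative results assume only the absence of malicious lies, so they also cover strategy proof operators.

### 4.1 Benevolent Operators

The benevolence of the skeptical operator extends to groups, and the record operator retains it.

**Proposition 1.** Under the skeptical operator, every group lie makes every agent strictly better off.

**Theorem 2.** Under the record operator, with any order, every group lie makes every agent strictly better off.

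Theorems 1 and 2 answer our first question. Their proofs work in any finite metric space.

### 4.2 Case 1: Lies by Individuals

We now show that a failure like the one in Example 1 cannot be removed from all frameworks.

**Theorem 3.** For every $\varepsilon>0$ there is a constant $C$ such that, for every sufficiently large integer $K$, some framework with at most $CK^4$ arguments and at most $2^{CK^3}$ complete labelings has the following property. For every $n\ge2$ and every operator $Op$ without malicious individual lies, there are complete labelings $L,L'$ such that, with $Z=Op(\{L,L'\})$:

1. $L$ and $L'$ differ on at most a fraction $2/K$ of the arguments;
2. $Z$ differs from each of them on at least a fraction $1/2-\varepsilon$ of the arguments;
3. both $d(L,Z)$ and $d(L',Z)$ exceed $\frac K4\,d(L,L')$.

In particular, $Op$ is not $K/4$-Pareto optimal.

In this framework, two agents can take opposite views on almost all premises and still share almost all conclusions. An outcome close to their conclusions must side with one of them on the premises. An operator that always takes sides cannot do so consistently, and some losing agent can then reverse the decision at the winner's expense.

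The obstacle does not come from ignoring the number of votes.

**Theorem 4.** For every even $n\ge2$ and every $\alpha\ge1$, there is a framework on which every $\alpha$-Pareto optimal counting operator for $n$ agents admits a malicious individual lie.

### 4.3 Case 2: Lies by Groups

For groups, the lower bound nearly meets Theorem 1. It suffices to consider *like-minded* groups, whose members all hold the same true labeling.

**Theorem 5.** For every integer $k\ge4$ there is a framework with $N\le(2k^2)^{2k+1}+1$ complete labelings with the following property. If $n\ge N$ and an operator admits no malicious lie by a like-minded group, then it is not $\alpha$-Pareto optimal for any $\alpha<k/28$.

Table 1 collects the resulting bounds.

| Requirement | Lower bound | Upper bound |
|---|---|---|
| Compatibility | $2^{N-5}$ (Obs. 1) | none for the Hamming distances |
| Benevolent individual lies, any $n\ge2$ | $\Omega((\log N)^{1/3})$ (Thm. 3) | $4\log_2(N+1)$ (Thms. 1, 2) |
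| Benevolent group lies, $n\ge N$ | $\Omega(\log N/\log\log N)$ (Thm. 5) | $4\log_2(N+1)$ (Thms. 1, 2) |

*Table 1: The best factor of Pareto optimality that operators can guarantee on all frameworks with at most $N$ complete labelings.*

### 4.4 Heterogeneous and Set Based Preferences

Theorems 3–5 remain true if each agent uses her own choice among the four distances. Their proofs only use lies between labelings on which the four distances are proportional, and the final estimates hold for each distance separately (Lemma 2).

Set based preferences behave differently. The four such classes in [1] compare sets of disagreements by inclusion. In each of them, if agent $i$ weakly prefers a complete labeling $X$ to a complete labeling $Y$, then $X$ agrees with $L_i$ wherever $Y$ does. This rules out an analogue of Theorem 3.

**Observation 2.** Under set based preferences, every framework has an operator that admits no malicious individual lie and preserves every label on which all agents agree.

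## 5 Discussion and Future Work

Under distance based preferences, the large losses of the skeptical operator are forced by compatibility. Benevolence alone has a much smaller price, which is unbounded but at most logarithmic in the number of complete labelings.

The closest earlier work is [1, 5], which established benevolence for the skeptical operator but did not quantify its cost. In voting with unrestricted rankings, Campbell and Kelly [6] characterized rules whose manipulations benefit everybody. Their setting has no distances or approximation factors.

In judgment aggregation, Dokow and Falik [8] gave anonymous rules that resist set based manipulation, with partial results for Hamming distance. Botan et al. [3] showed that exactly minimizing the largest Hamming distance is incompatible with strategy proofness. Lederer [11], extending work with Eberl, proved that anonymous, unanimous rank aggregation is manipulable under Kemeny distance, for instance with at least five alternatives and an even number of voters. Theorem 4 permits all harmless lies and any constant loss of efficiency, and still yields an impossibility. It uses specially constructed frameworks, so it does not imply the result for rankings.

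Several of our tools are borrowed. Lists of records are Cohen's least-element lists [7], and Lemma 1 is the known bound on their length. Lemma 2 adapts the standard encoding of clauses as arguments. Lemma 4 uses a discrete Borsuk graph and the arc-coloring argument of Harner and Entringer [10]. Theorem 5 combines Reed–Solomon codes with a fixed-point argument familiar from Lebesgue's covering theorem.

Some questions remain. For individual lies, we have only placed the exponent of $\log N$ between $1/3$ and $1$. Theorem 4 leaves odd $n$ open, and Theorem 5 does not cover counting operators. Finally, the record operator must know the agents' common distance, and its direct implementation lists all complete labelings. It would be useful to find efficient versions for natural classes of frameworks.

## References

[1] E. Awad, M. Caminada, G. Pigozzi, M. Podlaszewski, I. Rahwan. Pareto optimality and strategy proofness in group argument evaluation (extended version). arXiv:1604.00693, 2016.

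[2] R. Booth, M. Caminada, M. Podlaszewski, I. Rahwan. Quantifying disagreement in argument-based reasoning. *AAMAS*, 2012.

[3] S. Botan, R. de Haan, M. Slavkovik, Z. Terzopoulou. Egalitarian judgment aggregation. *AAMAS*, 2021.

[4] M. Caminada, G. Pigozzi. On judgment aggregation in abstract argumentation. *Autonomous Agents and Multi-Agent Systems* 22, 2011.

[5] M. Caminada, G. Pigozzi, M. Podlaszewski. Manipulation in group argument evaluation. *IJCAI*, 2011.

[6] D. E. Campbell, J. S. Kelly. Universally beneficial manipulation: a characterization. *Social Choice and Welfare* 43, 2014.

[7] E. Cohen. Size-estimation framework with applications to transitive closure and reachability. *Journal of Computer and System Sciences* 55, 1997.

[8] E. Dokow, D. Falik. Models of manipulation on aggregation of binary evaluations. arXiv:1201.6388, 2012.

[9] P. M. Dung. On the acceptability of arguments and its fundamental role in nonmonotonic reasoning, logic programming and n-person games. *Artificial Intelligence* 77, 1995.

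[10] C. C. Harner, R. C. Entringer. Arc colorings of digraphs. *Journal of Combinatorial Theory, Series B* 13, 1972.

[11] P. Lederer. The impossibility of strategyproof rank aggregation. arXiv:2602.06582, 2026.

[12] C. McDiarmid. On the method of bounded differences. *Surveys in Combinatorics*, 1989.

# Appendix

## A General Lemmas

The first lemma supplies the order used by the record operator.

**Lemma 1.** The complete labelings can be ordered so that each has at most $2\log_2(N+1)$ records.

*Proof.* For each $L$, rank the complete labelings by distance from $L$, breaking ties arbitrarily. Choose a uniformly random order. The events "the $j$-th labeling ranks best among the first $j$" are independent and have probabilities $1/j$. Every record for $L$ gives such an event. Hence the number $R_L$ of records satisfies
$$\mathbb E\,2^{R_L}\le\prod_{j=1}^N(1+1/j)=N+1.$$
Some order therefore has $\sum_L2^{R_L}\le N(N+1)$, which gives the bound. ∎

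The second lemma turns sets of binary vectors into frameworks. We write $h$ for the Hamming distance between vectors.

**Lemma 2.** Let $D\subseteq\{0,1\}^M$ be the nonempty set of models of a CNF formula with $c$ clauses. Suppose that no two coordinates are equal throughout $D$ or complementary throughout $D$. For each $r\ge1$ there is a framework with $(2r+1)M+c$ arguments such that:

1. its admissible labelings are $\bot$ and one fully decided labeling $L_x$ for each $x\in D$, and all of them are complete;
2. $d(L_x,L_y)=\kappa\,h(x,y)$ and $d(L_x,\bot)\ge\kappa M/2$.

Here $\kappa=2r,4r,1,2$ for the Hamming, IUO Hamming, Issue-wise and IUO Issue-wise distance, respectively.

*Proof.* Add the clause $(x_j=0)\vee(x_j=1)$ for every coordinate $j$. For each $j$, create a directed cycle of defeats $a_{j,0}\to a_{j,1}\to\dots\to a_{j,2r-1}\to a_{j,0}$. For each clause, create an argument that defeats itself and all cycle arguments. Let it be defeated by $a_{j,\beta}$ whenever the clause contains the literal $x_j=\beta$.

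Consider an admissible labeling. No clause argument is $\mathtt{in}$, because it defeats itself. So an $\mathtt{out}$ cycle argument has an $\mathtt{in}$ predecessor, and an $\mathtt{in}$ cycle argument has an $\mathtt{out}$ predecessor. Each cycle is thus either undecided or labeled alternately.

If anything is decided, then some cycle argument is $\mathtt{in}$, so all clause arguments are $\mathtt{out}$. Every clause then has an $\mathtt{in}$ literal. Consequently all cycles are decided and encode some $x\in D$. Conversely, for $x\in D$, label $a_{j,i}$ as $\mathtt{in}$ when $i\equiv x_j \pmod 2$, and label everything else $\mathtt{out}$. This labeling $L_x$ is complete. So is $\bot$, since every argument has a defeater.

Each cycle lies within one issue, and by hypothesis different cycles lie in different issues. The clause arguments are $\mathtt{out}$ in every $L_x$. The distance formulas follow. ∎

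In these frameworks we call $d/\kappa$ the *normalized distance*.

## B Pareto Optimality

**Proof of Observation 1.** Take arguments $s_1,\dots,s_{N-1}$ that all defeat one another. For each $S\subseteq\{3,\dots,N-1\}$, add an argument $c_S$ defeated by $s_1$, $s_2$ and each $s_i$ with $i\in S$. The complete labelings are $\bot$ and, for each $i$, one labeling $X_i$ that accepts $s_i$.

The arguments $c_S$ lie in distinct issues, since all are $\mathtt{out}$ in $X_1$ and any two differ in some $X_i$. An admissible labeling compatible with $X_1$ and $X_2$ leaves $s_1$ and $s_2$ undecided. It then accepts no $s_i$, and so it equals $\bot$. Its distance from each of $X_1,X_2$ is at least $2^{N-3}$, whereas $d(X_1,X_2)\le4$.

The second statement follows by the same argument from Example 1. ∎

**Proof of Theorem 1.** Use the order of Lemma 1, and let $\rho=\max_i d(L_i,L)$. List the records for $L$ from last to first as $Z_0=L,Z_1,\dots,Z_s$. Put $\delta_j=d(L,Z_j)$ and $\delta_{s+1}=\infty$, so that $0=\delta_0<\delta_1<\cdots$.

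Every labeling that precedes $Z_j$ is at distance at least $\delta_{j+1}$ from $L$. Indeed, among these labelings, the earliest one at minimum distance from $L$ is itself a record.

Let $j$ be the least index with $\delta_{j+1}>\delta_j+2\rho$. Then $\delta_j\le2s\rho$. For every agent $i$ and every $Z'$ preceding $Z_j$,
$$d(L_i,Z_j)\le\delta_j+\rho<\delta_{j+1}-\rho\le d(L_i,Z').$$
Thus $Z_j$ is a record for every agent. The outcome is $Z_j$ or a later common record, so
$$d(L_i,ro(P))\le d(L_i,Z_j)\le(2s+1)\rho\le4\log_2(N+1)\,\rho.\qquad∎$$

## C Strategy Proofness

### C.1 Positive Results

**Proof of Proposition 1.** Write $|X|=d(X,\bot)$. The triangle inequality gives $d(L,X)\ge|L|-|X|$, and equality holds if $X\sqsubseteq L$.

Suppose a group lie changes the outcome from $X$ to $Y$. For a liar $i$,
$$|L_i|-|Y|\le d(L_i,Y)<d(L_i,X)=|L_i|-|X|.$$
So $|Y|>|X|$. An honest agent $j$ has $X,Y\sqsubseteq L_j$, and her distance falls by $|Y|-|X|$. ∎

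**Proof of Theorem 2.** Suppose a group lie changes the outcome from $X$ to $Y$. Since $X$ is a record for each liar's true labeling and the liars prefer $Y$, the labeling $Y$ comes after $X$. Since $Y$ is a record for each honest agent, every honest agent strictly prefers $Y$ to $X$. ∎

**Proof of Observation 2.** Order the complete labelings, and return the first one that preserves all unanimous labels. It exists, because every submitted labeling qualifies.

Suppose agent $i$ profitably changes the outcome from $X$ to $Y$. Then $Y$ agrees with $L_i$ wherever $X$ does, so $Y$ preserves the unanimous labels of the true profile. Hence $X$ precedes $Y$, and $X$ must violate a unanimous label of the new profile. On that argument, every other agent agrees with $Y$ and disagrees with $X$. None of them prefers $X$. ∎

### C.2 Lies by Individuals

We first need a sparse graph whose cuts resemble those of a complete graph. Let $\operatorname{cut}(S)$ be the number of edges with exactly one end in $S$.

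**Lemma 3.** Fix integers $g\ge10$ and $n\ge2$. For all sufficiently large integers $K\ge g$ and every integer $t\ge1$, put
$$u=40nKt,\qquad k=gu.$$
There is a graph on $\{1,\dots,k\}$, with edge set $E$, such that:

- (a) $\operatorname{cut}(S)\le4Kt$ whenever $|S|\le t$;
- (b) $\operatorname{cut}(S)\ge\frac{2K}{k}|S|(k-|S|)-Kk/g$ for every $S$;
- (c) $(1-1/g)Kk\le|E|\le(1+1/g)Kk$.

*Proof.* Include each edge independently with probability $2K/k$. For a binomial variable $X$ with mean at most $\mu$, the Chernoff bounds give
$$\Pr[X\ge2\mu]\le e^{-\mu/3},\qquad \Pr[X\le\mathbb EX-s]\le e^{-s^2/(2\mu)}.$$

For (a), take $\mu=2Kt$. There are at most $(ek/t)^t$ relevant sets, so (a) fails with probability at most $(40egnK\,e^{-2K/3})^t$.

For (b), take $\mu=Kk/2$ and $s=Kk/g$. It fails with probability at most $(2e^{-K/g^2})^k$.

Finally, $|E|$ has mean $K(k-1)$ and variance at most $Kk$. By Chebyshev's inequality, (c) fails with probability at most $4g^2/(Kk)$.

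For large $K$ the sum of these three bounds is below $1$, uniformly in $t$. ∎

**The framework.** Extend each $x\in\{\pm1\}^k$ by one coordinate $x_ix_j$ for every edge $ij$. The original coordinates are the premises, and the new ones are the conclusions. There are $M=k+|E|$ coordinates, and
$$(1-1/g)Kk\le M\le(1+2/g)Kk. \tag{1}$$

The coordinates are distinct monomials, so no two are equal or opposite throughout. Reading signs as bits, the extended vectors are the models of a formula with four clauses per edge. Lemma 2 gives a framework with at most $(2r+5)M$ arguments, whose admissible labelings are $\bot$ and the $2^k$ labelings $L_x$.

The normalized distance between $L_x$ and $L_z$ is
$$h(x,z)+b(x,z),\qquad\text{where } b(x,z)=\operatorname{cut}(\{i:x_i\ne z_i\}).$$
The function $b$ counts disagreements on conclusions. It satisfies the triangle inequality and $b(x,z)=b(x,-z)$. By (b),
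$$b(x,z)\ge\frac{K}{2k}\bigl(k^2-\langle x,z\rangle^2\bigr)-\frac{Kk}{g}. \tag{2}$$

**Lemma 4.** Let $n$ be even. Put $T_0=4gK+1$ and $T_{j+1}=2^{T_j}$, and suppose that
$$\exp\bigl(t/(80gnK)\bigr)>T_{n-1}.$$
On the framework above, every counting operator for $n$ agents without malicious individual lies has an input $L_{x_1},\dots,L_{x_n}$ whose members are at normalized distance at most $1.01k$ from one another and at least $(1/2-2/g)Kk$ from the outcome.

*Proof.* Let $H$ be the graph on $\{\pm1\}^k$ in which $x$ and $y$ are adjacent if $h(x,-y)\le t$. A *$j$-chain* is a sequence of $j$ vertices in which consecutive vertices are adjacent. Repetitions are allowed. By (a) and the triangle inequality:

- (i) vertices joined by a walk of at most $n$ steps satisfy $b\le4nKt=u/10$;
- (ii) if that walk has an even number of steps, they also satisfy $h\le nt\le u/40$.

We regard each $n$-chain as an input. By (i), its members are within normalized distance $k+u/10\le1.01k$ of one another. Suppose, for a contradiction, that no $n$-chain has an outcome as distant as claimed. We will construct a proper coloring of $H$ with too few colors.

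*Step 1: the outcome takes sides.* Consider an $n$-chain $(x_1,\dots,x_n)$. By (1) and Lemma 2, its outcome is not $\bot$, so it is some $L_z$. If $|\langle x_i,z\rangle|<u$ for some $i$, then (2) and (i) give, for every $j$,
$$b(x_j,z)\ge\frac{Kk}{2}\Bigl(1-\frac1{g^2}\Bigr)-\frac{Kk}{g}-\frac{k}{10g}\ge\Bigl(\frac12-\frac2g\Bigr)Kk.$$
This was excluded. Hence each $x_i$ either *wins*, meaning $\langle x_i,z\rangle\ge u$, or *loses*, meaning $\langle x_i,z\rangle\le-u$.

A winner has $h(x_i,z)\le(k-u)/2$, and a loser has $h(x_i,z)\ge(k+u)/2$. Winners and losers alternate along the chain, because adjacent vertices satisfy $|\langle x+y,z\rangle|\le2t<2u$.

Define the *level* of the chain as $\lfloor2b(x_1,z)/u\rfloor$. Since $b\le|E|\le2Kk$, there are at most $T_0$ levels.

*Step 2: within one level, an agent cannot change whether she wins.* Let $Q$ be an $(n-1)$-chain. A *completion* of $Q$ is an $n$-chain obtained by adding a vertex at either end. Suppose two completions have the same level, where the added vertex $x$ loses under outcome $L_z$ and the added vertex $x'$ wins under outcome $L_{z'}$.

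Any two vertices among $x$, $x'$ and those of $Q$ are joined by a walk of at most $n$ steps. By (i) and equality of levels, each such vertex $w$ satisfies
$$|b(w,z)-b(w,z')|<u/2+2u/10=0.7u. \tag{3}$$

The vertices $x$ and $x'$ are joined by a walk of $2$ or $n$ steps. By (ii),
$$h(x,z')-h(x,z)\le\frac{k-u}{2}+\frac u{40}-\frac{k+u}{2}<-0.7u.$$
Together with (3), this shows that the agent holding $L_x$ gains by submitting $L_{x'}$. Here we use that the operator depends only on the multiset of labelings.

Let $y$ be the first vertex of $Q$. Since $n-1$ is odd, the two ends of $Q$ win or lose together, and the added vertex does the opposite. So $y$ wins under $z$ and loses under $z'$, which gives $h(y,z')-h(y,z)\ge u$. By (3), the agent holding $L_y$ is strictly worse off. The lie is malicious, so two such completions cannot exist.

*Step 3: a coloring of $H$.* Let $c_{n-1}(Q)$ be the set of levels of those completions of $Q$ whose added vertex loses. In an $n$-chain exactly one end loses, since $n$ is even. By Step 2, the level of the chain belongs to exactly one of $c_{n-1}(x_1,\dots,x_{n-1})$ and $c_{n-1}(x_2,\dots,x_n)$. Thus $c_{n-1}$ takes at most $T_1$ values and satisfies, for $j=n-1$,
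$$c_j(x_1,\dots,x_j)\ne c_j(x_2,\dots,x_{j+1})\quad\text{for every $(j+1)$-chain}. \tag{4}$$

Given such a map $c_j$ with $j\ge2$, define
$$c_{j-1}(x_1,\dots,x_{j-1})=\{c_j(x_1,\dots,x_{j-1},y): y\text{ adjacent to }x_{j-1}\}.$$
For a $j$-chain, the value $c_j(x_1,\dots,x_j)$ belongs to $c_{j-1}(x_1,\dots,x_{j-1})$. By (4), it does not belong to $c_{j-1}(x_2,\dots,x_j)$. So (4) holds for $j-1$. Iterating, we obtain a proper coloring $c_1$ of $H$ with at most $T_{n-1}$ colors.

*Step 4: $H$ needs more colors.* We use McDiarmid's inequality [12]: if changing one coordinate changes $f:\{\pm1\}^k\to\mathbb R$ by at most $1$, then under the uniform distribution each of the events $f\ge\mathbb Ef+s$ and $f\le\mathbb Ef-s$ has probability at most $e^{-2s^2/k}$.

Let $I$ be a nonempty independent set of $H$, and put $f(x)=\min_{y\in I}h(x,y)$. Then $f=0$ on $I$ and $f>t$ on $-I$. If $\mathbb Ef\ge t/2$, apply the inequality to $I$ with $s=t/2$. Otherwise apply it to $-I$. In both cases $|I|/2^k\le e^{-t^2/(2k)}$.

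Hence $H$ needs at least $e^{t^2/(2k)}=\exp(t/(80gnK))>T_{n-1}$ colors. This contradicts Step 3. ∎

**Proof of Theorem 3.** Choose an integer $g\ge10$ such that
$$\frac{2g}{2g+5}\cdot\frac{1/2-2/g}{1+2/g}\ge\frac12-\varepsilon. \tag{5}$$
Build the framework above for two agents, with $r=g$ and $t=800g^2K^2$. Then $k=64000g^3K^3$, so there are $O(K^4)$ arguments and $2^{O(K^3)}$ complete labelings. The hypothesis of Lemma 4 holds because $e^{5gK}>2^{4gK+1}$.

Restricting $Op$ to profiles with at most two members gives a counting operator for two agents. A malicious individual lie for it would give one for $Op$, by letting the other $n-2$ agents hold the victim's labeling. So Lemma 4 applies and provides $L$, $L'$ and $Z$.

By (1), $L$ and $L'$ differ on at most a fraction $1.01k/M<2/K$ of the arguments. Statement 2 is immediate if $Z=\bot$, and otherwise follows from Lemma 4, (1) and (5). Statement 3 follows from
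$$(1/2-2/g)Kk\ge0.3Kk>\tfrac K4\cdot1.01k.$$
Thus $L$ witnesses the failure of $K/4$-Pareto optimality. ∎

**Proof of Theorem 4.** Take $g=10$, $r=1$ and $K\ge4\alpha$ large enough for Lemma 3. Then choose $t$ large enough for Lemma 4, which is possible because $T_{n-1}$ does not depend on $t$. If a counting operator has no malicious individual lie, take the input given by that lemma. Since $1.01\alpha k<0.3Kk$, the labeling $L_{x_1}$ witnesses the failure of $\alpha$-Pareto optimality. ∎

### C.3 Lies by Groups

**The framework.** Fix $k\ge4$. By Bertrand's postulate there is a prime $q$ with $k^2<q\le2k^2$. Put $\ell=q-1$, and choose $A\subseteq\mathbb F_q$ with $|A|=3k$.

For a polynomial $p$ over $\mathbb F_q$ of degree at most $2k$, let its *position* $v(p)\in\{0,\dots,\ell\}^k$ list its coefficients of degrees $k+1,\dots,2k$, read as integers. Encode $p$ by the truth values of the statements

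- $v_i(p)\ge j$, for $1\le i\le k$ and $1\le j\le\ell$;
- $p(a)=c$, for $a\in A$ and $c\in\mathbb F_q$.

There are $M\ge k^3$ coordinates, and the Hamming distance between two encodings is
$$h(p,p')=\|v(p)-v(p')\|_1+2\,|\{a\in A:p(a)\ne p'(a)\}|. \tag{6}$$

Each coordinate is a nonconstant function of one of the quantities $v_i(p)$ or $p(a)$, and any two of these quantities take all $q^2$ pairs of values. Two coordinates that depend on the same quantity are different functions with a common zero. So no two coordinates are equal or complementary throughout.

Every set of binary vectors is defined by some CNF formula. Lemma 2 therefore gives a framework with $N=q^{2k+1}+1$ complete labelings. We identify $p$ with its labeling.

The next lemma says that the agents at any one position disagree about any two outcomes that are about equally far from that position.

**Lemma 5.** Let $w\in\{0,\dots,\ell\}^k$. Let $p\ne p'$ be such that $\|w-v(p)\|_1$ and $\|w-v(p')\|_1$ differ by less than $2k$. Then there are polynomials $f,f'$ at position $w$ with $h(f,p)<h(f,p')$ and $h(f',p')<h(f',p)$.

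*Proof.* The polynomials $p$ and $p'$ agree at no more than $2k$ points. So they differ throughout some $B\subseteq A$ with $|B|=k$. By interpolation with the coefficients of degree below $k$, there is $f_0$ at position $w$ that agrees with $p$ on $B$. The same is true of
$$f_\lambda=f_0+\lambda\prod_{a\in B}(X-a)\qquad\text{for every }\lambda\in\mathbb F_q.$$

For each of the $2k$ points $a\in A\setminus B$, exactly one $\lambda$ gives $f_\lambda(a)=p'(a)$. As $q>2k$, some $f=f_\lambda$ agrees with $p'$ nowhere on $A$, while agreeing with $p$ on at least $k$ points. The second term of (6) then favors $p$ by at least $2k$, so $h(f,p)<h(f,p')$. Exchanging $p$ and $p'$ gives $f'$. ∎

**Proof of Theorem 5.** Divide $[0,\ell]^k$ into unit cubes. For each face $\sigma$ of this subdivision, of any dimension, let $P_\sigma$ be the set of polynomials whose position is a vertex of $\sigma$. This is a possible profile because $n\ge N$. By (6), its members are within normalized distance $k+6k=7k$ of one another.

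It suffices to find $\sigma$ such that $Op(P_\sigma)$ is at normalized distance at least $k^2/4$ from every member of $P_\sigma$. Any member then witnesses the failure of $\alpha$-Pareto optimality for $\alpha<k/28$.

Suppose there is no such $\sigma$. Since $M/2\ge k^2/4$, each $Op(P_\sigma)$ is a polynomial $p_\sigma$, and
$$\|v(p_\sigma)-w\|_1<k^2/4\quad\text{for some vertex $w$ of }\sigma. \tag{7}$$

*Step 1: outcomes repeat along nested faces.* Let $\{w\}=\sigma_0\subset\sigma_1\subset\dots\subset\sigma_k$ be faces with $\dim\sigma_i=i$. By (7), the $k+1$ numbers $\|w-v(p_{\sigma_i})\|_1$ lie in $[0,k^2/4+k)$, which is contained in $[0,2k^2)$. Two of them, with indices $i<j$, differ by less than $2k$. We claim that $p_{\sigma_i}=p_{\sigma_j}$.

Otherwise Lemma 5 gives $f,f'\in P_{\sigma_0}\subseteq P_{\sigma_i}$ such that $f$ strictly prefers $p_{\sigma_i}$ and $f'$ strictly prefers $p_{\sigma_j}$. Let one agent hold each member of $P_{\sigma_i}$, and let all remaining agents hold $f'$. Since $n\ge N$, there are enough remaining agents to submit all of $P_{\sigma_j}\setminus P_{\sigma_i}$.

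Doing so changes the outcome from $p_{\sigma_i}$ to $p_{\sigma_j}$. These like-minded agents gain, and the agent holding $f$ loses. This malicious lie is excluded, which proves the claim.

*Step 2: such repetitions cannot occur everywhere.* Consider the barycentric subdivision of the unit cubes. Its $k$-simplices are spanned by the centers of nested faces $\sigma_0\subset\dots\subset\sigma_k$. Define a continuous map $\varphi:[0,\ell]^k\to\mathbb R^k$ by sending the center of each face $\sigma$ to $v(p_\sigma)$ and extending affinely over each simplex.

By Step 1, every $k$-simplex has two vertices with the same image. The image of $\varphi$ therefore has $k$-dimensional volume zero.

On the other hand, a point $y$ of such a simplex lies in the unit cube $\sigma_k$, and $\varphi(y)$ is a convex combination of the points $v(p_{\sigma_i})$. By (7) and $k\ge4$,
$$\|\varphi(y)-y\|_\infty\le k^2/4+1\le\ell/3.$$
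For each $c\in[\ell/3,2\ell/3]^k$, the map $y\mapsto c+y-\varphi(y)$ thus sends $[0,\ell]^k$ continuously into itself. By Brouwer's theorem it has a fixed point $y$, and this point satisfies $\varphi(y)=c$. The image of $\varphi$ contains a cube of positive volume, which is a contradiction. ∎
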